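\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Asymptotically Optimal Ordinal Maximin Share\\ Approximation for Gross Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell$-out-of-$d$ maximin share (MMS) of an agent is the most she can secure by splitting a set of indivisible goods into $d$ bundles and keeping the worst union of $\ell$ of them. Hosseini, Searns and Segal-Halevi showed that $n$ agents with additive valuations can all receive this share when $d=\floor{(\ell+\frac12)n}$. They also showed that with submodular valuations no $d$ suffices, even for two agents and $\ell=1$.

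We determine the asymptotically optimal $d$ for the main class between these two, the monotone gross-substitutes valuations. For every fixed $\ell\ge1$, the least $d$ that works for all instances with $n$ agents is
\[
\left(\frac{1}{1-e^{-1/\ell}}+o(1)\right)n\qquad\text{as } n\to\infty .
\]
The constant is $e/(e-1)$ for $\ell=1$, and it always exceeds $\ell+\frac12$ by less than $\frac1{12\ell}$. Our lower bound uses exponentially many goods, and this is necessary: with $2^{o(n)}$ goods, $d=(\ell+o(1))n$ suffices. The positive results are existence theorems.
\end{abstract}

\section{Introduction}

When goods cannot be divided, it may be impossible to give each of $n$ agents a proportional part of them. The maximin share of \citet{budish} offers a substitute. An agent divides the goods into $d$ bundles, and her $1$-out-of-$d$ MMS is the value of the worst bundle in her best division. The choice $d=n$ is not always feasible, even for additive valuations \citep{kpw}. \emph{Ordinal approximation} responds by increasing $d$. More generally, it lets the agent keep the worst $\ell$ of her $d$ bundles \citep{bnt}. Whether a bundle meets such a share depends only on how the agent ranks bundles, so the definition makes sense for arbitrary preferences.

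The existence theory is much narrower than the definition. \citet{hss} proved that $\ell$-out-of-$\floor{(\ell+\frac12)n}$ MMS allocations exist for additive valuations. They then showed that for responsive valuations, and for submodular ones, there is no $d$ for which two agents can always receive their $1$-out-of-$d$ shares. This led them to suggest that ordinal guarantees might be too demanding for non-additive preferences.

Between the additive and the submodular valuations lie the \emph{gross substitutes} (GS) valuations of \citet{kc}, the standard domain for markets with indivisible goods. They include unit demand, assignment valuations, and additive values under a personal matroid constraint. For instance, one student may count only her best course in each time slot, while another counts only his best two courses in each subject.

The additive methods do not carry over. Suppose there are $d$ seats in a history course and $d$ seats in a logic course, and Alice's value is the number of different courses she attends. Her $1$-out-of-$d$ MMS is $2$. The set of all history seats is worth only $1$ to her, but if someone else takes it, she can no longer be satisfied. So the value of what is given away says little about what remains. Moreover, different agents regard different goods as substitutes, so the usual reduction to a common ranking of the goods is unavailable. This leaves the following question:
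\begin{quote}
\emph{Can agents with gross-substitutes valuations always receive their $\ell$-out-of-$d$ MMS for some $d$ independent of the number of goods? If so, how small can $d$ be?}
\end{quote}

\subsection{Our Contributions}

We answer this question up to lower-order terms in $n$, for every fixed $\ell$. All valuations are monotone. Let
\[
\alpha_\ell:=\frac1{1-e^{-1/\ell}},\qquad\text{so that}\qquad \ell+\frac12<\alpha_\ell<\ell+\frac12+\frac1{12\ell}.
\]

In \textbf{Section~\ref{sec:upper}}, we prove that for every $\ell$ and every $\gamma>0$, all GS instances with sufficiently many agents have an $\ell$-out-of-$\ceil{(\alpha_\ell+\gamma)n}$ MMS allocation (Theorem~\ref{thm:upper}). The number of goods is unrestricted, and every agent receives her share in full. If there are at most $2^{c_0n}$ goods, for a small constant $c_0=c_0(\ell,\gamma)>0$, then $\alpha_\ell$ can be replaced by $\ell$ (Theorem~\ref{thm:few}). No constant below $\ell$ is possible, even with identical goods.

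In \textbf{Section~\ref{sec:lower}}, we show that an $\ell$-out-of-$d$ MMS allocation can fail to exist whenever $\ell\le d<\alpha_\ell n-1$ (Theorem~\ref{thm:lower}). The agents in the construction have additive values subject to personal category limits. For each constant below $\alpha_\ell$, the construction needs only $2^{O(n)}$ goods.

Together these results identify the optimal $d$ as $(\alpha_\ell+o(1))n$. Thus the $(\ell+\frac12)n$ guarantee of \citet{hss} narrowly fails for gross substitutes, while $(\ell+\frac12+\frac1{12\ell})n$ holds for large $n$.

The case $\ell=1$ has a second reading. In a large GS instance, any prescribed group containing a $1-1/e-o(1)$ fraction of the agents can receive their full, unrelaxed maximin shares, and $1-1/e$ is best possible. With subexponentially many goods, the fraction is $1-o(1)$.

We do not claim polynomial-time algorithms, and the number of agents required by our upper bounds is very large.

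\subsection{Techniques}

\paragraph{Plans.}
We replace an agent's maximin partition by a lottery over \emph{plans}. A plan describes many acceptable bundles at once and asks for only a small fraction of any one good. Each plan also has a nearly uniform \emph{fallback} request. We obtain fallbacks by ranking the agent's bundles so that the expensive part of a bundle can be combined with the cheap part of any later bundle. The sizes of the fallbacks form a harmonic sum, which is the source of $\alpha_\ell$.

\paragraph{Removing Overloads.}
If the agents draw plans independently, each good is unlikely to be requested too heavily. With unboundedly many goods, some may still be overloaded, and moving agents away from them can overload others. We control this effect through prices, using the submodularity of GS indirect utilities.

\paragraph{Rounding with Slack.}
Finally, we round a fractional packing of matroid bases so that every agent nearly keeps a linear objective of her own. The error bound does not grow with the number of agents or goods. The proof minimizes an exponential potential and tests the minimizer against random chains of exchanges.

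\section{Related Work}

\subsection{Ordinal Approximations for Additive Valuations}

For $\ell=1$, the sufficient number of bundles was reduced from $2n-2$ \citep{as} to $\ceil{3n/2}$ \citep{hs}, $\floor{3n/2}$ \citep{hss} and $4\ceil{n/3}$ \citep{agst}. It was then reduced to $n+O(\sqrt{n\log n})$ \citep{eg} and to $n+O(\log^2n)$ \citep{fg}. \citet{farhat} showed that $n+O(1)$ is not enough. Theorem~\ref{thm:few} extends the $n+o(n)$ phenomenon to gross substitutes with subexponentially many goods, with a weaker error term. Theorem~\ref{thm:lower} shows that it does not extend to all GS instances.

\subsection{Maximin Shares beyond Additive Valuations}

Exact MMS allocations exist for matroid rank valuations, but not for weighted ones \citep{bv}. Multiplicative approximations are known for submodular valuations \citep{bk} and for separable piecewise-linear concave valuations \citep{kkm}. They do not imply ordinal guarantees. \citet{dfs} study envy-based fairness under agent-specific matroid constraints. The closest work to ours is Appendix~D of \citet{hss}, which contains the impossibility result described above.

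\subsection{Related Methods}

Splitting bundles into a head and a tail, and grouping heads by profile, is a familiar device; see \citet{eg} and \citet{fg}. Here the split is made by dual prices. Lemma~\ref{lem:slots} finds a complete partite subfamily in the spirit of \citet{erdos}, with polynomial bounds coming from the matroid structure. Lemma~\ref{lem:round} plays the role that the rounding of \citet{st} plays for additive valuations. Its use of short exchange paths draws on \citet{lsv} and \citet{cvz}.

Our lower bound sorts agents by their best good to obtain a harmonic sum, as \citet{abm} do in a different model. It indexes goods by all possible joint choices of the agents, as in an example of \citet{aefg}.

\section{Preliminaries}

\subsection{Agents and Goods}

There are $n$ agents, numbered by $[n]=\{1,\dots,n\}$, and a set $M$ of $m$ goods. Each agent has a monotone valuation $v:2^M\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. It suffices to give the agents disjoint bundles, since leftover goods can be added arbitrarily.

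For a vector $p$ indexed by goods, $p(S)$ denotes $\sum_{g\in S}p(g)$ and $\|p\|$ denotes $\sum_g|p(g)|$. Vectors on a subset of $M$ are extended by zero. Inequalities, positive parts $(\cdot)^+$, minima $\wedge$ and maxima $\vee$ are taken coordinatewise. A scalar in a vector expression stands for a constant vector. A \emph{mixture} of sets is a convex combination of their indicator vectors. A \emph{transversal} of disjoint sets consists of one element from each.

\subsection{The Maximin Share}

For $1\le\ell\le d$, the \emph{$\ell$-out-of-$d$ MMS} of an agent with valuation $v$ is
\[
\max_{(B_1,\dots,B_d)}\ \ \min_{J\subseteq[d],\ |J|=\ell}\ v\Big(\bigcup_{j\in J}B_j\Big),
\]
where $(B_1,\dots,B_d)$ ranges over the partitions of $M$. The parts of a fixed maximizing partition are her \emph{MMS bundles}. A set is \emph{acceptable} to her if its value is at least this share. An \emph{$\ell$-out-of-$d$ MMS allocation} gives every agent an acceptable set.

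\subsection{Gross Substitutes and Matroids}

A set function $f$ is GS if, whenever some prices rise, every maximizer of $f(S)-p(S)$ can be replaced by a new maximizer that retains its goods of unchanged price. Prices may be any real numbers, and auxiliary GS functions need not be monotone or normalized. The condition is equivalent to M$^\natural$-concavity \citep{fy}. We use the following known facts about a GS function $f$.

\begin{itemize}
\item[(G1)] For all sets $X,Y$ and every $I\subseteq X\setminus Y$, there is $J\subseteq Y\setminus X$ with $|J|\le|I|$ and
\[
f(X)+f(Y)\le f((X\setminus I)\cup J)+f((Y\setminus J)\cup I)
\]
\citep{murota18}. We refer to this as \emph{exchanging $I$ between $X$ and $Y$}.
\item[(G2)] $f$ is submodular. Restriction, positive scaling, and adding an affine function preserve GS. If $K$ and $W$ are disjoint, then $H\mapsto\max_{T\subseteq W}f(H\cup T)$ is GS on the subsets of $K$ \citep[Chapter~6]{murota03}.
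\item[(G3)] The function $u(p)=\max_S\,(f(S)-p(S))$ is submodular in the prices: $u(p\vee p')+u(p\wedge p')\le u(p)+u(p')$ \citep{am,murota03}.
\item[(G4)] The maximizers of $f-p$ form a generalized matroid. That is, take at least $m$ dummy elements and pad each maximizer to size $m$ with dummies, in all possible ways. The resulting sets are the bases of a matroid. In particular, the maximizers of any one size, if there are any, are the bases of a matroid \citep{murota03,tardos}.
\end{itemize}

We also need two facts about matroids.
\begin{itemize}
\item[(M1)] The intersection of the independence polytopes of two matroids is integral, and hence so are its faces \citep{edmonds}. In particular, given several matroids, the set of tuples $(x_i)$ with $x_i$ in the $i$th base polytope and $\sum_ix_i\le1$ is an integral polytope.
\item[(M2)] For bases $S,B$ of a matroid there is a bijection $\phi:S\to B$ such that $S-g+\phi(g)$ is a basis for every $g\in S$ \citep{brualdi}.
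\end{itemize}

Let $\hat f(x)$ be the largest value of $\E f(T)$ over random sets $T$ with marginals $x$. Suppose $x$ maximizes $\hat f$ subject to linear constraints, and let $p$ be the combination of the constraint vectors given by optimal dual multipliers. By linear programming duality, every distribution attaining $\hat f(x)$ is supported on maximizers of $f-p$. Taking constraints that fix $x$ shows that such a $p$ exists for every $x$.

A \emph{loss function} is a nonnegative set function $L$ such that $-L$ is GS. We write $\check L(x)$ for the smallest value of $\E L(T)$ over random sets with marginals $x$.

\section{Ordinal Approximation of MMS for Gross Substitutes}\label{sec:upper}

This section establishes both upper bounds.

\begin{theorem}\label{thm:upper}
For every integer $\ell\ge1$ and every $\gamma>0$ there is $n_0$ with the following property. Every instance with $n\ge n_0$ agents, monotone GS valuations and any number of goods has an $\ell$-out-of-$d$ MMS allocation for every $d\ge(\alpha_\ell+\gamma)n$.
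\end{theorem}

\begin{theorem}\label{thm:few}
For every integer $\ell\ge1$ and every $\gamma>0$ there are $n_0$ and $c_0>0$ with the following property. Every instance with $n\ge n_0$ agents, monotone GS valuations and at most $2^{c_0n}$ goods has an $\ell$-out-of-$d$ MMS allocation for every $d\ge(\ell+\gamma)n$.
\end{theorem}

Fix $\eps\in(0,1/100]$ with $20\eps\alpha_\ell\le\gamma$, and put
\[
\zeta:=\frac{\eps^2}{8\ell},\qquad k_0:=\Big\lceil\frac{2\ell}{\eps\zeta}\Big\rceil,\qquad A:=\frac{16\ell^32^{k_0}}{\eps^3}.
\]
Next fix $\delta\in(0,\zeta]$ so small that $C:=A/\delta$ satisfies
\begin{equation}\label{eq:delta}
\delta\le\frac{\zeta^2\eps^2}{1000\ln(3C/\eps)}.
\end{equation}
This is possible because $\delta\ln(1/\delta)\to0$. All these numbers depend only on $\ell$ and $\gamma$. We assume throughout that $n$ is sufficiently large in terms of them, and we let $R:=\ceil{\ln^2n}$.

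\subsection{Main Idea: Plans and Fallbacks}

A plan asks for a bounded number of goods exactly, each from a long list of alternatives. It describes the rest of the bundle by two conditions that tolerate small errors.

\begin{definition}[Plan]
A \emph{plan} for an agent consists of:
\begin{itemize}
\item at most $C$ pairwise disjoint sets of $R$ goods each, called \emph{slots};
\item a set $W$ of goods disjoint from the slots, and a loss function $L$ on its subsets;
\item \emph{weights} $w\in[0,\delta]^W$ and a \emph{request} $x\in[0,C/n]^W$.
\end{itemize}
These must satisfy two conditions.
\begin{itemize}
\item[(P1)] $\check L(x)=0$ and $w\cdot x\le1$.
\item[(P2)] If $H$ is a transversal of the slots, and $T\subseteq W$ has $L(T)\le\zeta$ and $w(T)\ge w\cdot x-2\zeta$, then $H\cup T$ is acceptable.
\end{itemize}
We denote by $a$ the vector equal to $1/R$ on the slots and to $0$ elsewhere.
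\end{definition}

\begin{definition}[Fallback]
A \emph{fallback} for a plan consists of $y\in[0,C/n]^W$, a number $c\in[0,C/n]$ and a vector $z\ge0$, such that
\[
\check L(y)\le2,\qquad y\le c+z,\qquad \|z\|\le C .
\]
\end{definition}

The fallback need not satisfy the agent. What matters is that its loss is bounded, and that it exceeds a uniform request by only a bounded total amount.

We construct a lottery over plans for each agent in Sections~\ref{sub:slots} and~\ref{sub:single}. We combine the lotteries into a fractional allocation in Section~\ref{sub:overload}, and round it in Section~\ref{sub:round}.

\subsection{Finding Slots}\label{sub:slots}

Suppose a set $K$ is partitioned into classes. The \emph{profile} of $H\subseteq K$ is the vector that counts its goods in each class.

\begin{lemma}\label{lem:slots}
Let $h\ge1$ be an integer, let $k:=h(h+1)R(2hR^h)^{h^2}$, and let $U$ be GS on $K$. For each $j\in[\ell]$, let $\mathcal H_j$ be a list of $k$ pairwise disjoint subsets of $K$ of size at most $h$. Suppose they all have profile $\ell P_j$, where $P_j$ is an integer vector, and let $u_j$ be the least value of $U$ on $\mathcal H_j$.

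Then there are disjoint sets of $R$ goods, each lying in one class, whose numbers per class are given by $P:=\sum_jP_j$, such that every transversal $H$ has $U(H)\ge\frac1\ell\sum_ju_j$.
\end{lemma}

\begin{proof}
Let $h':=\|P\|\le h$. If $h'=0$, all listed sets are empty and there is nothing to prove.

Maximize $\hat U(\xi)$ over vectors $\xi\le(h+1)/k$ whose class sums are $P$. The average of all listed sets is feasible. By duality, an optimal $\xi$ is a mixture of maximizers of $U-p$, where the price of a good $g$ is a multiplier for its class plus a number $\mu(g)\ge0$. Let $\pi$ be the vector of class multipliers and let $u:=\max(U-p)$.

We have $\mu(g)>0$ only if $\xi(g)=(h+1)/k$, which holds for fewer than $k$ goods. So each $\mathcal H_j$ has a member on which $\mu$ vanishes, and this gives $u_j\le u+\ell\,\pi\cdot P_j$. Call a maximizer of $U-p$ \emph{proper} if it has profile $P$. Every proper $H$ satisfies
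\[
U(H)=u+p(H)\ge u+\pi\cdot P\ge\frac1\ell\sum_ju_j .
\]
It remains to find slots all of whose transversals are proper.

Apply (M1) to the matroid from (G4) and to the partition matroid that prescribes the profile $P$ and $m-h'$ dummies. It shows that $\xi$ is a mixture of proper sets. Take a maximal family $\mathcal F_0$ of disjoint proper sets. Its union meets every proper set, so $\xi$ gives that union mass at least $1$. Hence $|\mathcal F_0|\ge k/(h(h+1))$.

Label the goods of each member by $1,\dots,h'$, so that equal labels belong to equal classes. For $\mathcal F\subseteq\mathcal F_0$, let $E_j(\mathcal F)$ be the set of goods labelled $j$ in its members. We work in the matroid whose bases are the maximizers of size $h'$. Put $\rho:=1/(2hR^h)$, and choose a nonempty $\mathcal F$ that maximizes
\[
|\mathcal F|\cdot\rho^{\sum_j\operatorname{rank}E_j(\mathcal F)}.
\]
Write $E_j:=E_j(\mathcal F)$. Then $|E_j|=|\mathcal F|\ge\rho^{h^2}|\mathcal F_0|\ge R$.

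A flat that does not contain $E_j$ contains at most a $\rho$ fraction of it. Otherwise, keeping only the members whose $j$th good lies in the flat would lower the rank of $E_j$ and increase the displayed quantity.

Start from a member of $\mathcal F$. For $j=1,\dots,h'$, replace its $j$th good by a uniformly random element of $E_j$. If the current set is a basis, its other goods span a flat that does not contain $E_j$, so the new set is a basis with probability at least $1-\rho$. Thus a uniformly random transversal of $E_1,\dots,E_{h'}$ fails to be proper with probability at most $h\rho$.

Now choose a uniformly random $R$-element subset of each $E_j$, independently. The expected number of their transversals that are not proper is at most $R^hh\rho=1/2$. Some choice therefore has none.
\end{proof}

\subsection{A Lottery for a Single Agent}\label{sub:single}

\begin{lemma}\label{lem:lottery}
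Consider an agent with a monotone GS valuation.
\begin{itemize}
\item[(a)] If $d\ge(1+20\eps)\alpha_\ell n$, she has a finitely supported lottery over plans with fallbacks such that $\E(a+x)$, $\E(a+y)$ and $\E c$ are all at most $(1-6\eps)/n$.
\item[(b)] If $d\ge(1+20\eps)\ell n$, she has a finitely supported lottery over plans such that $\E(a+x)\le(1-6\eps)/n$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix vectors $q,q'\ge0$ on $M$ and a number $\kappa\ge0$ with $q(M)+q'(M)+\kappa=n$. For (b), take $q'=0$ and $\kappa=0$, and ignore the fallback. We construct a plan with
\begin{equation}\label{eq:goal}
q\cdot(a+x)+q'\cdot(a+y)+\kappa c\le1-7\eps .
\end{equation}
This suffices. The vectors $(a+x,a+y,c)$ form a bounded set, and by the minimax theorem its closed convex hull contains a point with all coordinates at most $(1-7\eps)/n$. A nearby finite convex combination is the required lottery.

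Let $v$ be her valuation. Choose $t$ slightly below her share, so that every set of value at least $t$ is acceptable. Every union of $\ell$ MMS bundles then has value strictly above $t$.

\paragraph{Step 1: Heads and tails.}
Let $Q:=q+q'$. Summing over $\lambda\in\{\delta/2,\dots,\delta/2^{k_0}\}$ gives
\[
\sum_\lambda\lambda\,|\{g:Q(g)>\lambda\}|\le2Q(M)\le2n .
\]
Hence for one such $\lambda$, the set $K:=\{g:Q(g)>\lambda\}$ satisfies $\lambda|K|\le\eps\zeta n/\ell$. Put $W:=M\setminus K$ and $h:=\floor{\zeta/\lambda}$. Note that $1\le h\le C/2$. The \emph{head} of a set is its part in $K$, and its \emph{tail} is its part in $W$.

Discard the MMS bundles $B$ with $Q(B)>1/\eps$, and those whose head has more than $\zeta/(\ell\lambda)$ goods. There are at most $\eps n$ of each kind.

\paragraph{Step 2: Prices for tails.}
Let $\eta:=C/(2n)$ and $\bar\beta:=2\ell/\eps$. For each multiple $\beta$ of $\eps/\ell$ in $(0,\bar\beta]$, solve
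\[
\max\{\hat v(x):\ x\in[0,\eta]^W,\ q\cdot x\le\beta\}.
\]
Let $x$ be optimal, with multipliers $\sigma\ge0$ for the budget and $\mu\ge0$ for the bounds $x\le\eta$. Then $x$ is a mixture of maximizers of $v-p$ on $W$, where $p:=\sigma q+\mu$.

Let $Y$ consist of the $\ceil{1/(\lambda\eta)}$ goods of $W$ with the largest $\mu$, or of all of $W$ if there are fewer. Let $\tau$ be the largest value of $\mu$ on $W\setminus Y$, or $0$ if that set is empty. On $W$, define
\[
\tilde w:=\sigma q+(\mu\wedge\tau),\qquad \varphi:=\eta\,\|\mu\wedge\tau\| .
\]
Then $\tilde w\le p$, with equality outside $Y$. The size of $Y$ gives $\tau\le\lambda\varphi$. Using this and complementary slackness,
\begin{equation}\label{eq:w}
\tilde w\le\lambda(\sigma+\varphi),\qquad \tilde w\cdot x=\sigma\beta+\varphi .
\end{equation}

Discard the bundles that meet $Y$, and then those whose tail $T$ has $\mu(T)>\varphi/(2\ell)$. This removes at most $|Y|+2\ell/\eta\le4\ell/(\lambda\eta)$ bundles. There are at most $2\ell^2/\eps^2$ values of $\beta$, and $\lambda\eta\ge A/(2^{k_0+1}n)$. So this step discards at most $\eps n$ bundles in total.

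Let $W^\circ$ be $W$ with the sets $Y$ for all $\beta$ removed. It contains every remaining tail.

\paragraph{Step 3: Ranking the bundles.}
Partition $K$ into classes according to $\ceil{\log_{1+\eps}(Q(g)/\lambda)}$. The \emph{type} of a remaining bundle consists of the profile of its head and the $q$-price of its tail, rounded up to a multiple of $\eps/\ell$. By Step~1, the number of types is bounded by a constant.

Merge bundles of the same type, $\ell$ at a time, into \emph{packs}, discarding fewer than $\ell$ bundles per type. Each pack has value above $t$ and a head of size at most $h$. Sort the packs by $v(H\cup W^\circ)$, from largest to smallest, where $H$ is the head.

Let $k$ be as in Lemma~\ref{lem:slots}; it is polylogarithmic in $n$. Set aside the first $k$ packs of each type as the \emph{reserve} of that type, or all of them if there are fewer. This step removes at most $\eps n$ bundles. Number the other packs $1,\dots,D$ in sorted order, with heads $H_r$ and tails $T_r$. Then $\ell D\ge d-4\eps n$.

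\paragraph{Step 4: Choosing a rank.}
Let $s:=\floor{D/\alpha_\ell}$ in case (a), and $s:=\floor{D/\ell}$ in case (b). In both cases $(1+13\eps)n\le\ell s\le D$. Put $c_r:=1/(D-r+1)$. In case (a), the definition of $\alpha_\ell$ gives
\begin{equation}\label{eq:harm}
\sum_{r=1}^sc_r\le\ln\frac D{D-s}\le\frac1\ell,\qquad\text{and}\qquad c_r\le\frac3n\quad(r\le s).
\end{equation}
For $r\in[s]$, let
\[
\operatorname{cost}(r):=\frac1\ell\sum_{j=0}^{\ell-1}\big(Q(H_{r+js})+q(T_{r+js})\big)+c_r\,(q'(W)+\kappa).
\]
These costs sum to at most $(Q(K)+q(W)+q'(W)+\kappa)/\ell=n/\ell$. Fix $r$ with $\operatorname{cost}(r)\le1/(1+13\eps)$.

For $j\in[\ell]$, let $(P_j,b_j)$ be the type of the bundles in pack $r+(j-1)s$. Put $\beta:=\eps+\sum_jb_j$. This is a multiple of $\eps/\ell$, and
\begin{equation}\label{eq:beta}
\beta\le2\eps+\frac1\ell\sum_{j=0}^{\ell-1}q(T_{r+js})\le\bar\beta .
\end{equation}
From now on $x,\sigma,p,\tilde w,\varphi$ refer to this $\beta$.

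\paragraph{Step 5: The plan.}
Define
\[
f(S):=v(S)-p(S\cap W),\qquad U(H):=\max_{T\subseteq W}f(H\cup T)\quad(H\subseteq K).
\]
Both functions are GS by (G2). Let $\mathcal H_j$ list the $k$ heads in the reserve of type $(P_j,b_j)$, and let $u_j$ be the least value of $U$ on this list. The tail of each such pack has $p$-price at most $\sigma\ell b_j+\varphi/2$, so
\[
u_j>t-\sigma\ell b_j-\varphi/2 .
\]
Let $\omega>0$ be the difference between the two sides for $j=1$. Lemma~\ref{lem:slots} provides at most $h$ slots, whose transversals $H$ satisfy
\begin{equation}\label{eq:head}
U(H)\ge t-\sigma(\beta-\eps)-\varphi/2+\omega/\ell .
\end{equation}
Complete the plan with the request $x$ and with
\[
\Delta:=\sigma\bar\beta+\varphi+\omega,\qquad w:=\tilde w/\Delta,\qquad L(T):=(U(\emptyset)-f(T))/\Delta .
\]
By \eqref{eq:w}, we have $w\le\lambda\le\delta$ and $w\cdot x\le1$. Also $x$ is a mixture of sets of zero loss. This proves (P1).

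For (P2), let $H$ and $T$ be as in that condition, and let $H\cup T_H$ attain $U(H)$. Exchange $H$ between $H\cup T_H$ and $T$, using $f$. We get $J\subseteq T$ with $|J|\le h$ and
\[
U(H)+f(T)\le U(\emptyset)+f(H\cup(T\setminus J)).
\]
Since $p\ge\tilde w$ and $\tilde w(J)\le h\lambda\Delta\le\zeta\Delta$, monotonicity gives
\begin{align*}
v(H\cup T)&\ge f(H\cup(T\setminus J))+p(T\setminus J)\\
&\ge U(H)-\Delta L(T)+\tilde w(T)-\zeta\Delta\\
&\ge U(H)+\sigma\beta+\varphi-4\zeta\Delta\\
&\ge t+\sigma\eps+\varphi/2+\omega/\ell-4\zeta\Delta &&\text{by \eqref{eq:head}.}
\end{align*}
The last expression is at least $t$, because $4\zeta\bar\beta=\eps$ and $4\zeta\le1/(2\ell)$.

\paragraph{Step 6: The fallback.}
This step is needed only in case (a). Let $H^*\in\mathcal H_1$ have $U(H^*)=u_1$, and note that $u_1\le t+\omega$. Consider any pack numbered $r$ or later, with head $H'$ and tail $T'$. The pack with head $H^*$ precedes it in the sorted order, so $v(H'\cup W^\circ)\le v(H^*\cup W^\circ)$.

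Exchange $H'$ between $H'\cup T'$ and $W^\circ$, using $v$. We get $Z\subseteq W^\circ$ with $|Z|\le h$ such that
\begin{align*}
t<v(H'\cup T')&\le v(T'\cup Z)+v(H'\cup W^\circ)-v(W^\circ)&&\text{by (G1) and monotonicity}\\
&\le v(T'\cup Z)+v(H^*\cup W^\circ)-v(W^\circ)\\
&\le v(H^*\cup T'\cup Z)&&\text{by submodularity.}
\end{align*}
Thus $H^*$ works with any later tail, at the cost of at most $h$ extra goods.

The sets $Z$ might use the same few goods repeatedly, so we make a second exchange. Let $X:=H^*\cup T'\cup Z$, and let $T^0\subseteq W$ have zero loss. Exchange $I:=X\setminus(T'\cup T^0)$ between $X$ and $T^0$, using $f$. The first resulting set $T''$ lies in $T'\cup T^0$ and has $|T''\setminus T'|\le|X\setminus T'|\le2h$. The second has head $H^*$. Hence $f(X)+U(\emptyset)\le f(T'')+u_1$, and so
\[
\Delta L(T'')\le u_1-f(X)\le\omega+p(T')+p(Z)\le\omega+(\sigma\bar\beta+\varphi/2)+\zeta\Delta\le2\Delta .
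\]

Now choose the pack uniformly among those numbered $r,\dots,D$, and choose a random zero-loss set $T^0$ with marginals $x$. Let $y$ and $z$ be the marginals of $T''$ and of $T''\setminus T'$, and let $c:=c_r$. Then
\[
\check L(y)\le2,\qquad y\le c+z,\qquad z\le x\le\eta,\qquad \|z\|\le2h\le C .
\]
By \eqref{eq:harm}, $c+\eta\le C/n$. So $(y,c,z)$ is a fallback.

\paragraph{Step 7: The price of the plan.}
Prices $Q$ within a class differ by a factor of at most $1+\eps$. Therefore $Q\cdot a\le\frac{1+\eps}\ell\sum_{j=0}^{\ell-1}Q(H_{r+js})$. We also have $q\cdot x\le\beta$ and $q'\cdot y\le c_rq'(W)+2h\lambda$, where $2h\lambda\le\eps$. By \eqref{eq:beta}, the left side of \eqref{eq:goal} is at most
\[
(1+\eps)\operatorname{cost}(r)+3\eps\le\frac{1+\eps}{1+13\eps}+3\eps\le1-7\eps .\qedhere
\]
\end{proof}

\subsection{Removing Overloads}\label{sub:overload}

Let the agents draw plans independently from their lotteries. A subscript $i$ refers to the plan of agent $i$. We measure the harm of changing her request to $\xi$ by
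\[
F_i(\xi):=\check L_i(\xi)+w_i\cdot(x_i-\xi)^+ .
\]
Thus $F_i\ge0$, $F_i(x_i)=0$, and $F_i(y_i)\le3$ when there is a fallback.

\begin{lemma}\label{lem:frac}
Suppose that the lotteries come from Lemma~\ref{lem:lottery}(a), or that they come from Lemma~\ref{lem:lottery}(b) and $m\le\exp(\eps^2n/(6C))$. Then, with positive probability, there are vectors $x_i'\in[0,C/n]^{W_i}$ with
\[
\sum_i(a_i+x_i')\le1-\eps\qquad\text{and}\qquad\sum_iF_i(x_i')\le n^{-2}.
\]
\end{lemma}

\begin{proof}
We begin with a weighted tail bound. Let $(\xi_i,\chi_i)$ be independent pairs of random variables with $0\le\xi_i\le2/R$, $\sum_i\E\xi_i\le1-3\eps$ and $\chi_i\ge0$. If $\sum_j\xi_j>1-\eps$, then $\sum_{j\ne i}\xi_j>1-2\eps$, and the latter event is independent of $\chi_i$. The Chernoff bound gives
\begin{equation}\label{eq:tail}
\E\Big[\mathbf 1\Big\{\sum_j\xi_j>1-\eps\Big\}\sum_i\chi_i\Big]\le e^{-\eps^2R/6}\sum_i\E\chi_i .
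\end{equation}
The factor $e^{-\eps^2R/6}$ decays faster than any power of $n$.

\paragraph{Case (b).}
Apply \eqref{eq:tail} with $\xi_i=(a_i+x_i)(g)$ and $\chi_i=a_i(g)$, and sum over $g$. Since $\sum_i\|a_i\|\le Cn$, Markov's inequality shows the following with probability $1-o(1)$: every good with $\sum_i(a_i+x_i)(g)>1-\eps$ has $\sum_ia_i(g)\le\eps$. Such a good has $\sum_ix_i(g)>1-2\eps$. For each good this has probability at most $\exp(-\eps^2n/(3C))$, because $x_i\le C/n$. A union bound shows that we can take $x_i'=x_i$.

\paragraph{Case (a).}
Let $\tilde y_i:=y_i+\eps/n$, a positive vector on all of $M$. We first show that with probability $1-o(1)$,
\begin{equation}\label{eq:safe}
\sum_i(a_i+\tilde y_i)\le1-\eps .
\end{equation}
Apply \eqref{eq:tail} with $\xi_i=(a_i+\tilde y_i)(g)$ and $\chi_i=(a_i+z_i)(g)$. As above, with probability $1-o(1)$ every good violating \eqref{eq:safe} has $\sum_i(a_i+z_i)(g)\le\eps$. By the Chernoff bound, also $\sum_ic_i\le1-5\eps$ with probability $1-o(1)$. The load of a violating good would then be at most $1-3\eps$, so there is no such good.

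Next define, for prices $\pi$ on $M$,
\[
G_i(\pi):=\min\{F_i(\xi)+\pi\cdot\xi:\ \xi\in[0,C/n]^{W_i}\}.
\]
When \eqref{eq:safe} holds, the minimization of $\sum_iF_i(x_i')$ subject to the load constraint of the lemma is a feasible linear program. By duality its value is
\begin{equation}\label{eq:dual}
\max_{\pi\ge0}\ \Big(\sum_i\big(G_i(\pi)+\pi\cdot a_i\big)-(1-\eps)\pi(M)\Big).
\end{equation}

Each $G_i$ is supermodular. Indeed, duality also gives
\[
G_i(\pi)=\max_{\pi'}\Big(\min_{T\subseteq W_i}\big(L_i(T)+\pi'(T)\big)+\sum_{g\in W_i}\psi_g\big(\pi(g)-\pi'(g)\big)\Big),
\]
where $\psi_g(b):=\min_{0\le\xi\le C/n}\big(w_i(g)(x_i(g)-\xi)^++b\xi\big)$ is concave. The first term is supermodular by (G3), and a concave function of a difference is supermodular. Maximizing over $\pi'$ preserves supermodularity \citep{topkis}.

Given a vector $\underline\nu\ge0$, let $\nu$ maximize $G_i(\nu)-\nu\cdot\tilde y_i$ over $\nu\ge\underline\nu$. This objective is at most $3-\eps\|\nu\|/n$, because $G_i(\nu)\le3+\nu\cdot y_i$. At $\underline\nu$ it is at least $-\|\underline\nu\|$. So a maximizer exists, and
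\begin{equation}\label{eq:norm}
\|\nu\|\le\frac n\eps\,(3+\|\underline\nu\|).
\end{equation}
For every $\pi\ge0$, supermodularity and the choice of $\nu$ give
\begin{equation}\label{eq:split}
G_i(\pi)\le G_i(\pi\wedge\nu)+G_i(\pi\vee\nu)-G_i(\nu)\le(\pi\wedge\nu)\cdot x_i+(\pi-\nu)^+\cdot\tilde y_i .
\end{equation}
In words, prices below $\nu$ can be charged to the request, and prices above $\nu$ to the fallback.

The switching point $\nu$ depends on the plan, and this could bias the expected load. To remove the bias we average over widely separated switching points. Let $k:=\ceil{1/\eps}$ and $\underline\nu_i^1:=0$. For $j=1,\dots,k$, let $\nu_i^j$ be a maximizer as above for $\underline\nu_i^j$, chosen as a function of agent $i$'s plan alone, and put
\[
\underline\nu_i^{j+1}:=n^2\,\E\nu_i^j .
\]
The vectors $\underline\nu_i^j$ are deterministic and nondecreasing in $j$. By \eqref{eq:norm}, $\|\nu_i^j\|\le n^{O(1)}$.

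For a good $g$ and a price level $b>0$, let $\xi_i(g,b)$ be the average over $j\in[k]$ of
\[
\begin{cases}(a_i+x_i)(g)&\text{if }b<\nu_i^j(g),\\ (a_i+\tilde y_i)(g)&\text{otherwise.}\end{cases}
\]
Averaging \eqref{eq:split} gives $G_i(\pi)+\pi\cdot a_i\le\sum_g\int_0^{\pi(g)}\xi_i(g,b)\,\mathrm db$. Hence \eqref{eq:dual} is at most
\[
\Xi:=\sum_g\int_0^\infty\Big(\sum_i\xi_i(g,b)-(1-\eps)\Big)^+\mathrm db .
\]

Fix $i$, $g$ and $b$, and put $B:=(1-5\eps)/n$. Consider the $j$th term of the average.
\begin{itemize}
\item If $b<\underline\nu_i^j(g)$, it always uses the request, so its mean is at most $B$.
\item If $b\ge\underline\nu_i^{j+1}(g)$, it uses the request with probability at most $n^{-2}$, by Markov's inequality. Its mean is at most $B+n^{-2}$.
\item At most one $j$ falls in neither case, and its term has mean at most $2B$.
\end{itemize}
Therefore $\sum_i\E\xi_i(g,b)\le(1+\eps)nB+1/n\le1-3\eps$.

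When \eqref{eq:safe} holds, the integrand of $\Xi$ vanishes unless $b<\nu_i^j(g)$ for some $i$ and $j$. It is never more than $n$. Apply \eqref{eq:tail} with $\chi_i=|\{j:b<\nu_i^j(g)\}|$, integrate over $b$, and sum over $g$. We obtain
\[
\E\big[\Xi\cdot\mathbf 1\{\text{\eqref{eq:safe} holds}\}\big]\le n\,e^{-\eps^2R/6}\sum_{i,j}\E\|\nu_i^j\|=o(n^{-2}).
\]
So with probability $1-o(1)$, both \eqref{eq:safe} and $\Xi\le n^{-2}$ hold.
\end{proof}

\subsection{Rounding with Slack}\label{sub:round}

The next lemma concerns only matroids.

\begin{lemma}\label{lem:round}
Consider finitely many matroids, at least $n$, on subsets of a common set of goods. Let $x_i$ lie in the base polytope of the $i$th, with $\sum_ix_i\le1-\eps$. For each $i\in[n]$, suppose that $x_i\le C/n$, and that we are given:
\begin{itemize}
\item weights $0\le w_i\le\delta$ and a target $t_i\le\min(1,w_i\cdot x_i)$;
\item an affine function $L_i$ that is nonnegative on the bases.
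\end{itemize}
If $\sum_{i\in[n]}L_i(x_i)\le n^{-2}$, then there are pairwise disjoint bases $S_i$, one of each matroid, such that
\[
w_i(S_i)\ge t_i-\zeta\quad\text{and}\quad L_i(S_i)\le\zeta\qquad\text{for all }i\in[n].
\]
\end{lemma}

\begin{proof}
Let $\theta:=\zeta\eps^2/(440\delta)$. By \eqref{eq:delta}, $\theta\zeta/2\ge\ln(3C/\eps)>1$. Disjoint bases exist by (M1). Choose them to minimize
\[
\Phi:=\sum_{i\in[n]}\big(e^{\theta z_i}+n^2L_i(S_i)\big),\qquad z_i:=t_i-w_i(S_i).
\]
Put $\Psi(z):=\theta e^{\theta z}\big(\frac\zeta2-(1+\frac\zeta4)z\big)$. Call positive numbers $\rho_i$, one for each matroid, \emph{admissible} if $\sum_i\rho_ix_i\le(1-\frac\eps2)\min_i\rho_i$. We will show that every admissible choice satisfies
\begin{equation}\label{eq:local}
\sum_{i\in[n]}\rho_i\Big(\Psi(z_i)+n^2\big(L_i(x_i)-L_i(S_i)\big)\Big)\ge0 .
\end{equation}
Write $l_i$ for the vector of linear coefficients of $L_i$. For $i>n$, set $w_i=l_i=0$ and $z_i=0$.

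\paragraph{Step 1: Random walks.}
Call a good \emph{held} if it lies in some $S_i$, and \emph{free} otherwise. Write $x_i$ as a mixture of bases and average the bijections from (M2). This gives transition probabilities $P(g,g')$ for $g\in S_i$ such that
\[
\sum_{g\in S_i}P(g,g')=x_i(g'),\qquad\text{and}\qquad S_i-g+g'\text{ is a basis whenever }P(g,g')>0 .
\]
A \emph{walk} starts at a held good and follows $P$ until it reaches a free good. A step $g\to g'$ \emph{belongs to $i$} if $g\in S_i$.

Let $\rho$ be the row vector with entry $\rho_i$ on $S_i$, and let $P_0$ be the restriction of $P$ to held goods. Admissibility gives $\rho P_0\le(1-\frac\eps2)\rho$. Start walks with the nonnegative masses $\rho-\rho P_0$. The mass on held goods after $j$ steps is
\[
\rho P_0^j-\rho P_0^{j+1}\le(1-\eps/2)^j\rho .
\]
These vectors sum to $\rho$ over $j\ge0$, and almost every walk is finite. Thus a step $g\to g'$ belonging to $i$ has total mass $\rho_iP(g,g')$. At most a $(1-\frac\eps2)^j$ fraction of this mass occurs at time $j$.

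\paragraph{Step 2: No walk is improving.}
Fix a finite walk. Let $b_i$ be the sum of $w_i(g)+w_i(g')$ over its steps belonging to $i$, and put $\psi(b):=b(e^{\theta b}-1)$. We claim that
\begin{equation}\label{eq:walk}
\sum_i\Big(\theta e^{\theta z_i}\psi(b_i)+\sum_{g\to g'\text{ of }i}\big[\theta e^{\theta z_i}(w_i(g)-w_i(g'))+n^2(l_i(g')-l_i(g))\big]\Big)\ge0 .
\end{equation}

Restrict attention to bases $S_i'$ that differ from $S_i$ only in goods appearing in steps of $i$. Apart from a fixed common part, these are the bases of a minor. Each has $w_i(S_i\triangle S_i')\le b_i$. Define costs
\[
k_i(g):=n^2l_i(g)-\theta e^{\theta z_i}w_i(g)\big(1\pm(e^{\theta b_i}-1)\big),
\]
with the plus sign for $g\in S_i$ and the minus sign otherwise. Since $e^y-1\le y+|y|(e^{|y|}-1)$, replacing the $S_i$ by such bases changes $\Phi$ by at most $\sum_i(k_i(S_i')-k_i(S_i))$. So the $S_i$ minimize total cost among the disjoint restricted bases.

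By (M1) and linear programming duality, there are prices $\pi\ge0$, vanishing on free goods, such that each $S_i$ minimizes $k_i+\pi$ among its restricted bases. Every step $g\to g'$ of $i$ therefore has $k_i(g')-k_i(g)\ge\pi(g)-\pi(g')$. Along the walk, the right sides add up to the price of its first good, which is nonnegative. The left sides add up to at most the expression in \eqref{eq:walk}. This proves the claim.

\paragraph{Step 3: Averaging.}
The function $\psi$ is convex on $b\ge0$, with $\psi'(b)\le2\theta be^{\theta b}$. Each step adds at most $2\delta$ to $b_i$. Hence we can bound $\psi(b_i)$ by charging $(w_i(g)+w_i(g'))\,\psi'(2\delta(j+1))$ to each step $g\to g'$ of $i$ at time $j\ge0$. Since $2\theta\delta\le\eps/4$,
\[
\sum_{j\ge0}\Big(1-\frac\eps2\Big)^j\psi'(2\delta(j+1))\le\frac{4\theta\delta\,e^{\eps/4}}{(1-e^{-\eps/4})^2}\le\frac{110\,\theta\delta}{\eps^2}=\frac\zeta4 .
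\]
Now sum \eqref{eq:walk} over all walks, weighted by their masses. The terms $\psi(b_i)$ total at most $\frac\zeta4\rho_i(w_i(S_i)+w_i\cdot x_i)$. We get
\[
\sum_{i\in[n]}\rho_i\Big(\theta e^{\theta z_i}\big[(1+\tfrac\zeta4)w_i(S_i)-(1-\tfrac\zeta4)w_i\cdot x_i\big]+n^2\big(L_i(x_i)-L_i(S_i)\big)\Big)\ge0 .
\]
Substituting $w_i(S_i)=t_i-z_i$, and using $w_i\cdot x_i\ge t_i$ and $t_i\le1$, gives \eqref{eq:local}.

\paragraph{Step 4: Two admissible choices.}
Elementary maximization shows that $\Psi(z)\le e^{\theta\zeta/2}$ for all $z$.

First take every $\rho_i=1$. Then \eqref{eq:local} gives $n^2\sum_iL_i(S_i)\le1+ne^{\theta\zeta/2}$. As $\theta$ is a constant and $n$ is large, every $L_i(S_i)$ is at most $\zeta$.

Next suppose $z_i>\zeta$ for some $i\in[n]$. Take $\rho_i=1$, and let all other rates be $2C/(\eps n)$. This is admissible because $x_i\le C/n$. We have
\[
\Psi(z_i)\le-\frac{\theta\zeta}2e^{\theta\zeta}\le-\frac{3C}\eps e^{\theta\zeta/2}.
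\]
All other terms of \eqref{eq:local} sum to at most $\frac{2C}\eps e^{\theta\zeta/2}+1$. The total is negative, a contradiction.
\end{proof}

\subsection{Completing the Allocation}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:few}]
Use Lemma~\ref{lem:lottery}(a) for Theorem~\ref{thm:upper}. For Theorem~\ref{thm:few}, use Lemma~\ref{lem:lottery}(b) and $c_0:=\eps^2/(6C)$. In either case, fix plans and vectors $x_i'$ as in Lemma~\ref{lem:frac}.

For each agent $i$, a distribution attaining $\check L_i(x_i')$ is supported on the minimizers of $L_i+\pi_i$, for some price vector $\pi_i$. On these minimizers $L_i$ agrees with an affine function, whose value at $x_i'$ is $\check L_i(x_i')$. By (G4), padding them with private dummy goods gives the bases of a matroid. Spread the padding evenly over enough dummies that each has load at most $C/n$, and give the dummies weight zero.

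These are the first $n$ matroids in Lemma~\ref{lem:round}. Their targets are $t_i:=w_i\cdot x_i-n^{-2}$, which are at most $w_i\cdot x_i'$ because $F_i(x_i')\le n^{-2}$. For each slot of each agent, add the rank-one uniform matroid on that slot, with the uniform point $1/R$.

Lemma~\ref{lem:round} gives disjoint bases. After the dummies are removed, agent $i$ holds a transversal of her slots and a set $T_i\subseteq W_i$ with $L_i(T_i)\le\zeta$ and $w_i(T_i)\ge w_i\cdot x_i-2\zeta$. By (P2), her bundle is acceptable.
\end{proof}

\section{Limits of Ordinal Approximation}\label{sec:lower}

We now show that the harmonic sum in \eqref{eq:harm} cannot be avoided. In a \emph{category valuation}, an agent partitions the goods into categories, gives each good a nonnegative value, and counts only her $\ell$ best goods in each category. This is the weighted rank function of a partition matroid, so it is monotone and GS \citep{shioura}. Different agents may use different categories.

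\begin{theorem}\label{thm:lower}
Let $n,\ell,b\ge1$ be integers and let $k:=\ceil{n/b}$. If $\ell\le d<\alpha_\ell n-b$, then there is an instance with $n$ agents, category valuations and at most $d+k^nd^k$ goods that has no $\ell$-out-of-$d$ MMS allocation.
\end{theorem}

With $b=1$, the theorem rules out every $d$ with $\ell\le d<\alpha_\ell n-1$, which matches Theorem~\ref{thm:upper}. With $b$ a small constant fraction of $n$, the number of goods is $2^{O(n)}$. So the restriction in Theorem~\ref{thm:few} is tight up to the constant in the exponent.

\begin{proof}
If $d<n$, take $d$ goods of value $1$ in one category. Every share is positive and some agent receives nothing. So assume $d\ge n$.

Call $0,b,\dots,(k-1)b$ the \emph{levels}. They are all smaller than $n$. Let $\Lambda$ be the product of $d-s$ over the levels $s$. For every map $\phi$ from agents to levels, create a \emph{block} of $\Lambda$ goods. Add $d$ \emph{special} goods $g_0,\dots,g_{d-1}$.

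Agent $i$ divides the block of $\phi$ into categories of size $d-\phi(i)$. These are among her categories \emph{of level $\phi(i)$}. By symmetry, all agents have the same number $N_s$ of categories of level $s$. She gives value $\omega_s$ to each good in a category of level $s$. These values are chosen, from the last level to the first, so that
\begin{equation}\label{eq:lex}
\omega_s>\ell\sum_{s'>s}N_{s'}\omega_{s'} .
\end{equation}
The special goods form one more category, in which $g_r$ has value $\sum_{s>r}N_s\omega_s$. Put $\Omega:=\sum_sN_s\omega_s$.

Every agent's share is at least $\ell\Omega$. For $r=0,\dots,d-1$, let her $r$th bundle contain $g_r$ and one good from each of her categories of level at most $r$. This is a partition, because a category of level $s$ has exactly $d-s$ goods. Each bundle is worth $\Omega$. A union of $\ell$ bundles exceeds no category limit, so it is worth $\ell\Omega$.

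Suppose an agent holds no special good $g_r$ with $r<s$, and holds fewer than $\ell$ goods from one of her categories of level $s$. By \eqref{eq:lex}, her value is at most
\[
\ell\sum_{s'>s}N_{s'}\omega_{s'}+\ell\Omega-\omega_s<\ell\Omega .
\]
So an agent who is satisfied without such a special good holds at least $\ell$ goods from every one of her categories of level $s$.

Now suppose that an $\ell$-out-of-$d$ MMS allocation exists. Sort the agents by the smallest index of a special good that they hold, placing those with none last. The agent in position $j\in\{0,\dots,n-1\}$ holds no $g_r$ with $r<j$. Let $\phi$ send her to the level $s_j:=b\floor{j/b}$. She must hold at least $\ell\Lambda/(d-s_j)$ goods from the block of $\phi$. Since that block has $\Lambda$ goods,
\begin{equation}\label{eq:necessary}
\sum_{j=0}^{n-1}\frac\ell{d-s_j}\le1 .
\end{equation}
As $d-s_j\le d+b-1-j$, the left side is at least $\ell\ln\frac{d+b}{d+b-n}$. It follows that $d+b\ge\alpha_\ell n$, a contradiction.
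\end{proof}

\begin{example}[\textbf{Three agents}]
For small $n$, condition \eqref{eq:necessary} can be checked directly. Take $n=3$, $d=4$ and $\ell=b=1$. However the special goods are distributed, there is a block of which one agent needs a quarter, another a third, and the last a half. These fractions sum to $13/12$. So three GS agents cannot always receive their $1$-out-of-$4$ MMS. $\blacksquare$
\end{example}

\section{Future Directions}

Our upper bounds converge slowly. It would be useful to find the order of the error term, and the exact optimal $d$ for small $n$. The proofs also start from exact maximin partitions, which are hard to compute. Can the constant $\alpha_\ell$ be attained in polynomial time with value queries?

With at most $2^{cn}$ goods, the optimal constant approaches $\ell$ as $c\to0$ and approaches $\alpha_\ell$ as $c\to\infty$. We do not know its value in between.

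Finally, \citet{hss} asked whether $\ell$-out-of-$(\ell n+1)$ MMS allocations always exist for additive valuations, and \citet{farhat} gave a negative answer for $\ell=1$. Theorem~\ref{thm:lower} rules out the GS analogue for every $\ell$ and every $n\ge4$. Its construction relies on category limits, so it does not decide the additive question for $\ell\ge2$.

\begin{thebibliography}{99}
\small

\bibitem[Aigner-Horev and Segal-Halevi(2022)]{as}
Aigner-Horev, E., and Segal-Halevi, E. (2022). Envy-free matchings in bipartite graphs and their applications to fair division. \emph{Information Sciences}, 587, 164--187.

\bibitem[Akrami et~al.(2025)]{aefg}
Akrami, H., Eden, A., Feldman, M., Fiat, A., and Gal-Tzur, Y. (2025). Fair division via resource augmentation. arXiv preprint.

\bibitem[Akrami et~al.(2024)]{agst}
Akrami, H., Garg, J., Sharma, E., and Taki, S. (2024). Improving approximation guarantees for maximin share. In \emph{Proceedings of EC}. arXiv:2307.12916.

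\bibitem[Amanatidis et~al.(2016)]{abm}
Amanatidis, G., Birmpas, G., and Markakis, E. (2016). On truthful mechanisms for maximin share allocations. In \emph{Proceedings of IJCAI}, 31--37.

\bibitem[Ausubel and Milgrom(2002)]{am}
Ausubel, L. M., and Milgrom, P. R. (2002). Ascending auctions with package bidding. \emph{Frontiers of Theoretical Economics}, 1(1).

\bibitem[Babaioff et~al.(2021)]{bnt}
Babaioff, M., Nisan, N., and Talgam-Cohen, I. (2021). Competitive equilibrium with indivisible goods and generic budgets. \emph{Mathematics of Operations Research}, 46(1), 382--403.

\bibitem[Barman and Krishna Murthy(2017)]{bk}
Barman, S., and Krishna Murthy, S. K. (2017). Approximation algorithms for maximin fair division. In \emph{Proceedings of EC}, 647--664.

\bibitem[Barman and Verma(2021)]{bv}
Barman, S., and Verma, P. (2021). Existence and computation of maximin fair allocations under matroid-rank valuations. In \emph{Proceedings of AAMAS}.

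\bibitem[Brualdi(1969)]{brualdi}
Brualdi, R. A. (1969). Comments on bases in dependence structures. \emph{Bulletin of the Australian Mathematical Society}, 1, 161--167.

\bibitem[Budish(2011)]{budish}
Budish, E. (2011). The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 1061--1103.

\bibitem[Chekuri et~al.(2011)]{cvz}
Chekuri, C., Vondr\'ak, J., and Zenklusen, R. (2011). Multi-budgeted matchings and matroid intersection via dependent rounding. In \emph{Proceedings of SODA}.

\bibitem[Dror et~al.(2023)]{dfs}
Dror, A., Feldman, M., and Segal-Halevi, E. (2023). On fair division under heterogeneous matroid constraints. \emph{Journal of Artificial Intelligence Research}, 76. arXiv:2010.07280.

\bibitem[Edmonds(1970)]{edmonds}
Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.

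\bibitem[Erd\H{o}s(1964)]{erdos}
Erd\H{o}s, P. (1964). On extremal problems of graphs and generalized graphs. \emph{Israel Journal of Mathematics}, 2, 183--190.

\bibitem[Ezra and Garbuz(2026)]{eg}
Ezra, T., and Garbuz, T. (2026). Fair share allocations for almost all agents. arXiv:2609.33234.

\bibitem[Farhat(2026)]{farhat}
Farhat, S. (2026). Maximin shares can require arbitrarily many extra copies. arXiv:2612.21395.

\bibitem[Feige and Grinberg(2026)]{fg}
Feige, U., and Grinberg, V. (2026). Almost-MMS allocations with small agent redundancy. arXiv:2611.05360.

\bibitem[Fujishige and Yang(2003)]{fy}
Fujishige, S., and Yang, Z. (2003). A note on Kelso and Crawford's gross substitutes condition. \emph{Mathematics of Operations Research}, 28(3), 463--469.

\bibitem[Hosseini and Searns(2021)]{hs}
Hosseini, H., and Searns, A. (2021). Guaranteeing maximin shares: Some agents left behind. In \emph{Proceedings of IJCAI}, 238--244.

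\bibitem[Hosseini et~al.(2022)]{hss}
Hosseini, H., Searns, A., and Segal-Halevi, E. (2022). Ordinal maximin share approximation for goods. \emph{Journal of Artificial Intelligence Research}, 74. arXiv:2109.01925.

\bibitem[Kelso and Crawford(1982)]{kc}
Kelso, A. S., and Crawford, V. P. (1982). Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50(6), 1483--1504.

\bibitem[Kulkarni et~al.(2024)]{kkm}
Chekuri, C., Kulkarni, P., Kulkarni, R., and Mehta, R. (2024). 1/2-approximate MMS allocation for separable piecewise linear concave valuations. In \emph{Proceedings of AAAI}.

\bibitem[Kurokawa et~al.(2018)]{kpw}
Kurokawa, D., Procaccia, A. D., and Wang, J. (2018). Fair enough: Guaranteeing approximate maximin shares. \emph{Journal of the ACM}, 65(2), 8.

\bibitem[Lee et~al.(2010)]{lsv}
Lee, J., Sviridenko, M., and Vondr\'ak, J. (2010). Submodular maximization over multiple matroids via generalized exchange properties. \emph{Mathematics of Operations Research}, 35(4), 795--806.

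\bibitem[Murota(2003)]{murota03}
Murota, K. (2003). \emph{Discrete Convex Analysis}. SIAM.

\bibitem[Murota(2018)]{murota18}
Murota, K. (2018). A stronger multiple exchange property for M$^\natural$-concave functions. \emph{Japan Journal of Industrial and Applied Mathematics}, 35, 411--421.

\bibitem[Shioura(2012)]{shioura}
Shioura, A. (2012). Matroid rank functions and discrete concavity. \emph{Japan Journal of Industrial and Applied Mathematics}, 29, 535--546.

\bibitem[Shmoys and Tardos(1993)]{st}
Shmoys, D. B., and Tardos, \'E. (1993). An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62, 461--474.

\bibitem[Tardos(1985)]{tardos}
Tardos, \'E. (1985). Generalized matroids and supermodular colourings. In \emph{Matroid Theory}, 359--382. North-Holland.

\bibitem[Topkis(1978)]{topkis}
Topkis, D. M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research}, 26(2), 305--321.

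\end{thebibliography}

\end{document}
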